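# Entropic uncertainty with non-conjugated indices in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known lower bounds for the product of the Rényi entropy powers of a wave function and of its Fourier transform do not depend on the dimension. We ask for which indices $(\alpha,\beta)$ they are the best bounds with this property. We answer for states whose mean Heisenberg product stays below an arbitrary fixed level above its minimum. Where an uncertainty relation exists and $\max(\alpha,\beta)\ge1$, the bound of Zozor, Portesi and Vignat is optimal. When both indices are below 1, the best known constant $e\pi$ is not optimal: the entropy sum exceeds the Shannon bound by a positive multiple of the dimension, with no symmetry assumed. For $1/2\le\alpha,\beta<1$ we also compute the optimal constant in the limit where the Heisenberg product tends to its minimum. Whether $e\pi$ can be approached with unbounded Heisenberg products remains open.

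*Keywords:* entropic uncertainty relation, Rényi entropy, non-conjugated indices, high dimension

## 1. Introduction

Entropic forms of the uncertainty principle bound from below the total spread of a wave function and of its Fourier transform. For Shannon entropies [2,3,4], and for Rényi entropies with conjugated indices [5,6], Gaussians attain the bound. The optimal constant per degree of freedom is then the same in every dimension.

Zozor, Portesi and Vignat [1] determined all the pairs of non-conjugated indices for which such a relation exists. Their bounds are again independent of the dimension, but they expected them not to be sharp. This raises a question of a different kind from sharpness in a given dimension: can these bounds be improved by any constant that is still independent of the dimension? Such an improvement requires a gain in the entropy sum proportional to the number of degrees of freedom. We show that, for states of bounded energy per degree of freedom, the answer changes on the boundary of the unit square of indices.

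Section 2 fixes the notation and recalls what is known. Section 3 contains our three results, of which the second is the main one. Section 4 concludes, and the proofs are given in the appendices.

## 2. Known bounds for the product of entropy powers

A state is a function $\Psi\in L^2(\mathbb R^d)$ with $\|\Psi\|_2=1$. Its Fourier transform is $\widehat\Psi(\xi)=(2\pi)^{-d/2}\int\Psi(x)e^{-ix\cdot\xi}dx$. The Rényi entropy power and the uncertainty product are

$$N_\lambda(\Psi)=\|\Psi\|_{2\lambda}^{\frac{2\lambda}{d(1-\lambda)}},\qquad U_{\alpha,\beta}(\Psi)=N_\alpha(\Psi)\,N_\beta(\widehat\Psi).$$

As usual, $d\ln N_1$ is the Shannon entropy of $|\Psi|^2$ and $N_0^d$ is the volume of the support. All indices are finite. The power $N_\lambda$ is non-increasing in $\lambda$. The product $U_{\alpha,\beta}$ is invariant under translations, modulations, linear changes of variables and tensor powers. It is convenient to put

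$$a=\frac1\alpha-1,\qquad b=\frac1\beta-1, \tag{1}$$

so that $\|\Psi\|_{2\alpha}=N_\alpha^{ad/2}$ and $\|\widehat\Psi\|_{2\beta}=N_\beta^{bd/2}$.

Beckner's inequality [3] states that, for $0<b<1$,

$$\|g\|_{2/(1-b)}\le B(\beta)^{-bd/2}\,\|\widehat g\|_{2/(1+b)}, \tag{2}$$

with equality for real Gaussians. Here, for $|b|<1$,

$$\ln B(\beta)=\ln\pi+\frac{(1+b)\ln(1+b)-(1-b)\ln(1-b)}{2b}\ \ge\ \ln(e\pi)-\frac{b^2}{3}, \tag{3}$$

and $B(1)=e\pi$.

It is proved in [1] that $U_{\alpha,\beta}$ has a positive lower bound exactly on $\mathcal D=\{1/\alpha+1/\beta\ge2\}$, and that

$$U_{\alpha,\beta}\ge B(\max(\alpha,\beta))\qquad\text{in }\mathcal D,\text{ when }\max(\alpha,\beta)>1/2. \tag{4}$$

In the unit square, monotonicity and the Shannon relation [3,4] give the better bound

$$U_{\alpha,\beta}\ge e\pi\qquad(\alpha,\beta\le1). \tag{5}$$

The point $\alpha=\beta=1/2$ compares $\|\Psi\|_2^2$ with $\|\Psi\|_1\|\widehat\Psi\|_1$, and it has recently been studied by Edwin in connection with sign uncertainty. The bound (5) at this point appears in [7]. In [8], adapting the Mellin transform method of [9], he proves that the infimum over *spherical* functions tends to $\pi e^{4G/\pi}\approx3.21\pi$ as $d\to\infty$, where $G$ is Catalan's constant. He asks whether the limit is the same without symmetry. For general functions, (5) is the best dimension-free bound we know of.

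## 3. Dimension-free relations for non-conjugated indices

Let $h_j=2\,\Delta x_j\,\Delta\xi_j\in[1,\infty]$ be the Heisenberg product of the $j$-th coordinate, where $\Delta$ denotes the standard deviation, and let $h(\Psi)=\frac1d\sum_jh_j$. After centering and rescaling the coordinates one has $h_j=\langle X_j^2+P_j^2\rangle$, with $X_j$ and $P_j$ the position and momentum operators. A bound on $h(\Psi)$ is thus a bound on the oscillator energy per degree of freedom.

For $1<h\le\infty$, the best dimension-free constant is

$$K_h(\alpha,\beta)=\inf\{U_{\alpha,\beta}(\Psi):\ d\ge1,\ h(\Psi)\le h\}.$$

### 3.1. One index at least 1

**Result 1.** *If $(\alpha,\beta)\in\mathcal D$ and $\max(\alpha,\beta)\ge1$, then $K_h(\alpha,\beta)=B(\max(\alpha,\beta))$ for every $1<h\le\infty$.*

The proof, in Appendix A, is a short computation with Student-$r$ wave functions. Their use as asymptotic minimizers for conjugated indices goes back to [6].

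### 3.2. Both indices below 1

One could expect the same conclusion for the bound (5). Most of the mass of a high-dimensional Gaussian lies in a thin shell. Cutting off the rest lowers all its entropy powers of index below 1 to the Shannon value, and the states of Result 1 do this on one side of the Fourier transform. Our main result shows that, at bounded energy, this cannot be done on both sides at once.

**Result 2.** *There is an absolute constant $c>0$ such that, for every $d\ge1$, every state $\Psi$ on $\mathbb R^d$ and all $0\le\alpha,\beta<1$,*

$$U_{\alpha,\beta}(\Psi)\ \ge\ e\pi\,\exp\left[c\,\big(1-\max(\alpha,\beta)\big)^6\Big(\frac1d\sum_{j=1}^dh_j^{-4}\Big)^2\right]. \tag{6}$$

*In particular, $K_h(\alpha,\beta)\ge e\pi\exp[c\,(1-\max(\alpha,\beta))^6h^{-8}]>e\pi$ for every finite $h$.*

The proof is given in Appendix B. The coordinates may be chosen freely, and it is enough that a fixed fraction of them have bounded Heisenberg product. For such states, (6) improves the inequality of [7] by a factor exponential in $d$. We have not tried to optimize the exponents.

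The Mellin transform only sees the spherical part of a state, so a different method is needed. We follow Beckner in treating one variable at a time, but we apply the induction to analytic families of functions. For such a family there is an alternative at each step. Either position and momentum are correlated, and then Beckner's inequality is strict by a definite amount, or the family can be improved by a small contraction with a complex parameter.

### 3.3. The optimal constant near the Heisenberg limit

For $a,b>0$ define

$$J(a,b)=\int_0^\infty\left[1-\frac{1/a+1/b}{k(\coth ak+\coth bk)}\right]\frac{e^{-k}}{k}\,dk,\qquad K(\alpha,\beta)=e\pi\,e^{J(a,b)},$$

and let $\mathcal S(x)=(1+x)\ln(1+x)-x\ln x$.

**Result 3.** *Let $1/2\le\alpha,\beta<1$. In every dimension, every state with $h(\Psi)<\infty$ satisfies*

$$U_{\alpha,\beta}(\Psi)\ge K(\alpha,\beta)\exp\left[-\Big(\frac1a+\frac1b\Big)\,\mathcal S\Big(\frac{h(\Psi)-1}{2}\Big)\right]. \tag{7}$$

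*The constant is optimal: $K_h\le K$ for all $h>1$, and $K_h\to K$ as $h\downarrow1$. Moreover, the infimum of $U_{\alpha,\beta}$ over spherical states tends to $K$ as $d\to\infty$.*

The proof, in Appendix C, uses the method of [8,9]. At $(1/2,1/2)$ the last assertion is Edwin's theorem.

Since $1/x<\coth x\le1/x+x/3$, one has $0<J\le ab/3$. For a real Gaussian, and $a,b\le1$,

$$\ln\frac{U_{\alpha,\beta}}{e\pi}=\frac1{2a}\int_0^a\ln(1+x)\,dx+\frac1{2b}\int_0^b\ln(1+x)\,dx\ \ge\ \frac{\ln2}{4}(a+b)>\frac{ab}{3}.$$

Thus $K$ lies strictly between $e\pi$ and the Gaussian value. In high dimension, an arbitrarily small excess of energy per degree of freedom brings the product a fixed distance below the Gaussian one.

## 4. Conclusions

For states with $h(\Psi)\le h$, where $1<h<\infty$, the known bounds (4) and (5) give the best dimension-free constant in $\mathcal D$ if and only if $\max(\alpha,\beta)\ge1$. For $1/2\le\alpha,\beta<1$ the best constant tends to the explicit value $K(\alpha,\beta)$ as $h\downarrow1$.

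We have not determined $K_h$ inside the square, and we have not proved that $K_\infty>e\pi$ there. Edwin's question, which asks whether $K_\infty=K$ at $(1/2,1/2)$, therefore remains open. Result 2 shows that any sequence of states approaching $e\pi$ must have diverging Heisenberg products in all but a vanishing fraction of its coordinates, for every choice of linear coordinates.

## Appendix A. Proof of Result 1

The lower bound is (4). By symmetry assume $\beta\ge1$. Take $\Psi\propto(1-|x|^2)_+^k$ with $k=\lfloor\sqrt d\rfloor$. Then $\langle|x|^2\rangle\le1$, and a Beta integral gives

$$\langle|\xi|^2\rangle=\|\nabla\Psi\|_2^2=\frac{2k}{2k-1}\,\frac{d(d+4k)}4\sim\frac{d^2}4 .$$

Hence $h(\Psi)\to1$. If $\Omega_d$ is the volume of the unit ball, then $N_\alpha\le N_0=\Omega_d^{1/d}\sim\sqrt{2\pi e/d}$.

For $\beta=1$, the maximum entropy bound $N_1(\widehat\Psi)^2\le2\pi e\langle|\xi|^2\rangle/d$ gives $\limsup U_{\alpha,1}\le e\pi$.

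For $\beta>1$, put $q=2\beta$ and let $q'$ be its Hölder conjugate. On $|x|^2\le1-1/d$ we have $\Psi\ge d^{-k}\Omega_d^{-1/2}$. Parseval's relation and Hölder's inequality give

$$\Omega_d^{1/2}e^{-d/(2q)-o(d)}\le\int\Psi\,e^{-d|x|^2/(2q)}dx\le\|\widehat\Psi\|_q\Big(\frac qd\Big)^{d/2}\Big(\frac{2\pi d}{qq'}\Big)^{d/(2q')}.$$

Since $b<0$, this reads

$$\ln N_\beta\le\frac12\ln\frac{2\pi d}{e}+\frac1b\Big(\frac{\ln q'}{q'}-\frac{\ln q}{q}\Big)+o(1).$$

Adding $\ln N_0$ and using (3), we obtain $\limsup U_{\alpha,\beta}\le B(\beta)$. ∎

## Appendix B. Proof of Result 2

The proof uses three classical devices: analytic families on a strip [10], Beckner's tensorization through Minkowski's inequality [3], and Lieb's application of (2) to a windowed Fourier transform [11]. We also use two standard facts about the relative entropy $D$ [12]: Pinsker's inequality $\|\mu-\nu\|_1^2\le2D(\mu\|\nu)$, and the log-sum inequality.

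In this appendix $a$ and $b$ are auxiliary parameters with $0<a\le1$ and $0<b\le a/8$. Put

$$L=a+b,\qquad p=\frac2{1+a},\qquad q=\frac2{1+b},\qquad q'=\frac2{1-b},\qquad\kappa=B(q/2)^{-b/2}.$$

Thus $\kappa$ is the constant of (2) in dimension one. Note that $q'\le4$, $1/q-1/q'=b$ and $1/p-1/q'=L/2$. All constants $C$, $c_i$ and those in $O(\cdot)$ are absolute.

### B.1. An inequality for analytic families

Let $\partial_+$ and $\partial_-$ be the right and left edges of the strip $-b\le\operatorname{Re}z\le a$. Let $\omega$ be the harmonic measure of the strip seen from $0$. Then $\omega(\partial_+)=b/L$ and $\omega(\partial_-)=a/L$, so that

$$\frac{\omega(\partial_+)}p+\frac{\omega(\partial_-)}{q'}=\frac12. \tag{B.1}$$

A *family* on $\mathbb R^m$ is a finite linear combination $f_z$ of Schwartz functions, with coefficients that are bounded and continuous on the strip and analytic inside it. Put

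$$\Lambda(f)=\int_{\partial_+}\ln\|f_z\|_p\,d\omega+\int_{\partial_-}\ln\|\widehat{f_z}\|_q\,d\omega .$$

For $E\in[1,\infty]$, define two numbers and an operator on $L^2(\mathbb R)$:

$$\sigma(E)=c_0\,a^3b^2E^{-4},\qquad\varepsilon(E)=\frac{2\sigma(E)}E,\qquad Q_E=\big(1+\varepsilon(E)(X^2+P^2)\big)^{-1/2}.$$

**Proposition.** *If $c_0\in(0,1]$ is a small enough absolute constant, then for every family $f$ on $\mathbb R^m$ and all $E_1,\dots,E_m\in[1,\infty]$,*

$$\ln\|(Q_{E_1}\otimes\cdots\otimes Q_{E_m})f_0\|_2\le\Lambda(f)+\sum_{j=1}^m\Big(\frac aL\ln\kappa-\sigma(E_j)\Big). \tag{B.2}$$

We first deduce Result 2. We may assume that $\Psi\in L^p$ and $\widehat\Psi\in L^q$, since otherwise $U_{p/2,q/2}(\Psi)=\infty$. We may also assume that $h_j=\langle X_j^2+P_j^2\rangle$ whenever $h_j$ is finite.

Convolving with a narrow Gaussian and multiplying by a wide one approximates $\Psi$ by Schwartz functions in all the norms involved. Hence (B.2) applies to the constant family $f_z=\Psi$, for which $\Lambda=\frac{abd}{2L}\ln U_{p/2,q/2}$.

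Take $E_j=2h_j$. By Jensen's inequality for the joint spectral measure of the operators $X_j^2+P_j^2$, the left side of (B.2) is at least $-\frac12\sum_j\sigma(E_j)$. Therefore

$$\ln U_{p/2,q/2}\ \ge\ \ln B(q/2)+\frac{L}{abd}\sum_j\sigma(E_j)\ \ge\ \ln(e\pi)-\frac{b^2}3+b\,\Theta,\qquad\Theta=\frac{c_0a^3}{16\,d}\sum_jh_j^{-4}.$$

Choose $a=1-\max(\alpha,\beta)$. If $\Theta=0$, then (6) is (5). Otherwise choose $b=\Theta\le a/8$. Both $p/2$ and $q/2$ are at least $\max(\alpha,\beta)$, so monotonicity gives $\ln U_{\alpha,\beta}\ge\ln(e\pi)+\frac23\Theta^2$. This is (6). The bound on $K_h$ follows from the convexity of $h\mapsto h^{-4}$.

### B.2. The induction

For $m=0$, (B.2) is the subharmonicity of $\ln|f_z|$. Assume (B.2) in dimension $m-1$, and write points of $\mathbb R^m$ as $(x,x')$ with $x\in\mathbb R$. For a function $g$ on $\mathbb R^m$ put

$$n_+[g](x)=\|g(x,\cdot)\|_p,\qquad n_-[g](x)=\|\widehat{g(x,\cdot)}\|_q .$$

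Then $\|n_+[g]\|_p=\|g\|_p$. Minkowski's inequality and (2) give

$$\|n_-[g]\|_{q'}\le\kappa\|\widehat g\|_q. \tag{B.3}$$

Let $\mathcal Q$ be the operator $Q_{E_2}\otimes\cdots\otimes Q_{E_m}$ acting on $x'$, multiplied by $\exp[-\sum_{j\ge2}(\frac aL\ln\kappa-\sigma(E_j))]$. The induction hypothesis says that, for every family $g$ and every $x$,

$$\ln\|\mathcal Qg_0(x,\cdot)\|_2\le\int_{\partial_+}\ln n_+[g_z](x)\,d\omega+\int_{\partial_-}\ln n_-[g_z](x)\,d\omega. \tag{B.4}$$

Put $G=\mathcal Qf_0$. There is nothing to prove if $G=0$, so we normalize $\|G\|_2=1$. Then $f_z\neq0$ for $\omega$-almost every $z$, by (B.4). The probability density $\rho(x)=\|G(x,\cdot)\|_2^2$ is bounded and rapidly decreasing.

Write $E,\sigma,\varepsilon$ for $E_1,\sigma(E_1),\varepsilon(E_1)$, and put $\Sigma=\Lambda(f)+\frac aL\ln\kappa$. With $Q_E$ acting on $x$, we must show that

$$\Sigma-\ln\|Q_EG\|_2\ge\sigma. \tag{B.5}$$

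### B.3. The deficit controls the position–momentum correlation

Let $\gamma$ be the standard Gaussian density on $\mathbb R$, and put $\phi_y(x)=\gamma(x-y)^{1/q'}$. For $z\in\partial_-$ define

$$V(y,\xi)=|\widehat{\phi_yf_z}(\xi)|,\qquad M_z=\Big(\int\|V(y,\cdot)\|_q^{q'}dy\Big)^{1/q'},$$

and the probability densities

$$\theta_z(y)=\frac{\|V(y,\cdot)\|_q^{q'}}{M_z^{q'}},\qquad\mu_z(y,\xi)=\theta_z(y)\frac{V(y,\xi)^q}{\|V(y,\cdot)\|_q^q},\qquad\nu_z(\xi)=\int\mu_z\,dy .$$

Let $I_z=D(\mu_z\|\theta_z\otimes\nu_z)$ be the mutual information of $y$ and $\xi$. We claim that

$$M_z\le e^{-bI_z}\|\widehat{f_z}\|_q. \tag{B.6}$$

For fixed $\xi=(\xi_1,\xi')$, the function $y\mapsto\widehat{\phi_yf_z}(\xi)$ is the Fourier transform of $\eta\mapsto\widehat{\phi_0}(\eta)\widehat{f_z}(\xi_1-\eta,\xi')$. Since $\phi_0$ is Gaussian, $\kappa\|\widehat{\phi_0}\|_q=\|\phi_0\|_{q'}=1$. Hence (2) gives

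$$\Big(\int\|V(\cdot,\xi)\|_{q'}^q\,d\xi\Big)^{1/q}\le\|\widehat{f_z}\|_q .$$

On the other hand,

$$V=M_z\,\nu_z^{1/q}\Big(\frac{\mu_z}{\nu_z}\Big)^{1/q'}\Big(\frac{\mu_z}{\theta_z\nu_z}\Big)^{b}.$$

Jensen's inequality, applied in $y$ and then in $\xi$, shows that the preceding mixed norm is at least $M_ze^{bI_z}$. This proves (B.6).

Next put $\theta=\rho*\gamma$ and $D_z=D(\theta\|\theta_z)$. Inequality (B.3), applied to $\phi_yf_z$, says that $n_-[f_z]^{q'}*\gamma\le(\kappa M_z)^{q'}\theta_z$. By the log-sum inequality,

$$\int\rho\ln\frac{n_-[f_z]}{\rho^{1/q'}}\le\ln(\kappa M_z)-\frac{D_z}{q'}\qquad(z\in\partial_-).$$

On $\partial_+$, Jensen's inequality gives $\int\rho\ln(n_+[f_z]/\rho^{1/p})\le\ln\|f_z\|_p$.

Now integrate (B.4), with $g=f$, against $\rho$. The terms in $\int\rho\ln\rho$ cancel by (B.1). Using (B.6) and $1/q'\ge b$, we obtain

$$\Sigma\ge b\int_{\partial_-}(I_z+D_z)\,d\omega\ge0. \tag{B.7}$$

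This proves (B.5) when $E=\infty$. From now on $E$ is finite.

### B.4. Reduction to a localized coordinate

Let $\mathcal H=X^2+P^2$ act on $x$. If $\langle G,\mathcal H(1+\varepsilon\mathcal H)^{-1}G\rangle\ge E$, then $\|Q_EG\|_2^2\le1-\varepsilon E=1-2\sigma$, and (B.5) follows from $\Sigma\ge0$.

We may therefore assume the opposite inequality. The function $t\mapsto t/(1+\varepsilon t)$ is operator monotone, so both $X^2/(1+\varepsilon X^2)$ and $P^2/(1+\varepsilon P^2)$ have expectation less than $E$ in $G$.

We shall use a small step $\delta>0$, chosen in B.6, such that

$$\delta E\le1,\qquad\varepsilon E\le\tfrac14,\qquad\varepsilon\le\delta^2/4. \tag{B.8}$$

By Markov's inequality, $\rho$ gives mass at least $1/2$ to $|x|\le2\sqrt E$. Hence $\theta$ gives mass at least $1/4$ to $|y|\le3\sqrt E$. Also, $|e^{i\delta\xi}-1|^2\le\min(\delta^2\xi^2,4)\le2\delta^2\xi^2/(1+\varepsilon\xi^2)$. Consequently, if $y_0$ is a point where $\theta$ is maximal,

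$$\theta(y_0)\ge\frac1{24\sqrt E},\qquad\|G(\cdot+\delta,\cdot)-G\|_2^2\le2\delta^2E. \tag{B.9}$$

Put $v(y)=\mathbf 1_{y>y_0}-\int_{y_0}^\infty\theta$, so that $|v|\le1$ and $\int v\,\theta=0$. Define the correlation

$$m_z=\int v(y)\sin(\delta\xi_1)\,d\mu_z\qquad(z\in\partial_-).$$

Then $|m_z|\le\|\mu_z-\theta_z\otimes\nu_z\|_1+\|\theta_z-\theta\|_1$. Pinsker's inequality and (B.7) give

$$\int_{\partial_-}m_z^2\,d\omega\le\frac{4\Sigma}{b}. \tag{B.10}$$

### B.5. A competing family

Define two operators acting on the variable $x$:

$$S_yg(x)=\frac{1+v(y)}2\,g(x+\delta)+\frac{1-v(y)}2\,g(x-\delta),\qquad Tg(x)=\int\gamma(x-y)^{1/q}\,S_y(\phi_yg)(x)\,dy .$$

Let $\bar v=v*\gamma$. Then $\bar v'(x)=\gamma(x-y_0)$ and $\int\rho\,\bar v'=\theta(y_0)$. Completing the square gives

$$Tg(x)=\sum_\pm k_\pm(x)\,g(x\pm\delta),\qquad k_\pm(x)=\tfrac12e^{-\delta^2/(2qq')}\big(1\pm\bar v(x\pm\delta/q')\big)\in[0,1].$$

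Uniformly in $x$,

$$\begin{aligned}k_+(x)+k_-(x)&=1+\frac\delta{q'}\,\bar v'(x)+O(\delta^2),\\ k_+(x-\delta)+k_-(x+\delta)&=1-\frac\delta q\,\bar v'(x)+O(\delta^2).\end{aligned} \tag{B.11}$$

The operator $T$ contracts a function slightly towards $y_0$. We apply it with the analytic weight

$$w(z)=\frac{\zeta(z)}{1+\zeta(z)},\qquad\zeta(z)=\sin\frac{\pi(z+b)}{2L}.$$

Since $\operatorname{Re}\zeta\ge0$ in the strip, $|w|^2\le\operatorname{Re}w\le1$. On $\partial_+$, $\zeta$ is real and at least 1, so $w\in[1/2,1]$ there. Put $w_0=w(0)$ and $W=\int_{\partial_+}w\,d\omega$. By the mean value property,

$$\frac b{2L}\le W\le w_0\le\frac{2b}a\le\frac14,\qquad\int|w|^2d\omega\le w_0. \tag{B.12}$$

For $0<\tau\le1$ consider the family and the weight

$$g_z=f_z+\tau w(z)(T-1)f_z,\qquad\psi(x)=\tfrac12L\delta\,\bar v'(x).$$

We estimate $g_z$ on each edge and at $z=0$.

**Right edge.** Here $s=\tau w(z)\in[0,1]$. By convexity,

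$$e^{ps\psi}|g_z|^p\le F(x)\Big[(1-s)|f_z|^p+s\sum_\pm k_\pm(x)\,|f_z(x\pm\delta,\cdot)|^p\Big],$$

where $F=(1-s+sk_++sk_-)^{p-1}e^{ps\psi}$. Since $(p-1)/q'+pL/2=1/q$, (B.11) gives $F=1+s\delta\bar v'/q+O(s\delta^2)$.

After integration, the coefficient of $|f_z(x,\cdot)|^p$ is

$$(1-s)F(x)+s\sum_\pm k_\pm(x\mp\delta)F(x\mp\delta)=\Big(1+\frac{s\delta\bar v'}q\Big)\Big(1-\frac{s\delta\bar v'}q\Big)+O(s\delta^2).$$

This equals $1+O(s\delta^2)$. Hence

$$\ln\|e^{\tau w\psi}g_z\|_p\le\ln\|f_z\|_p+C\tau w\delta^2. \tag{B.13}$$

**Left edge.** We have $g_z=\int\gamma(\cdot-y)^{1/q}R_y(\phi_yf_z)\,dy$, where $R_y=1+\tau w(S_y-1)$. Minkowski's inequality, Hölder's inequality in $y$, and (B.3) give

$$\|n_-[g_z]\|_{q'}^{q'}\le\kappa^{q'}\int\big\|\widehat{R_y(\phi_yf_z)}\big\|_q^{q'}dy .$$

The operator $R_y$ is the Fourier multiplier $1+\tau w\,(\cos\delta\xi_1-1+iv(y)\sin\delta\xi_1)$. Since $\operatorname{Re}w\ge0$, its squared modulus is at most $1+Z$, where

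$$Z=-2\tau\,(\operatorname{Im}w)\,v(y)\sin\delta\xi_1+4\tau^2|w|^2,\qquad|Z|\le6\tau|w| .$$

As $q,q'\le4$, it follows that $\|n_-[g_z]\|_{q'}\le\kappa M_z\big(\int(1+Z)^2d\mu_z\big)^{1/4}$. With (B.6), we get

$$\ln\|n_-[g_z]\|_{q'}\le\ln\big(\kappa\|\widehat{f_z}\|_q\big)+\tau|w||m_z|+11\tau^2|w|^2. \tag{B.14}$$

**The point $z=0$.** Put $G'=\mathcal Qg_0=G+\tau w_0(T-1)G$. Apply the identity $2\operatorname{Re}\langle A,A'\rangle=\|A\|^2+\|A'\|^2-\|A-A'\|^2$ to the slices of $G$. With (B.11) and (B.9), it gives

$$\operatorname{Re}\langle TG,G\rangle\ge1-\tfrac12b\delta\,\theta(y_0)-C\delta^2E .$$

Moreover,

$$\ln\|e^{-\tau W\psi}G\|_2\le\tfrac12\int\rho\,(e^{-2\tau W\psi}-1)\le-\tfrac12\tau WL\delta\,\theta(y_0)+C\tau w_0\delta^2 .$$

By the Cauchy–Schwarz inequality, $\operatorname{Re}\langle G',G\rangle\le\|e^{\tau W\psi}G'\|_2\,\|e^{-\tau W\psi}G\|_2$. For $\delta$ below an absolute constant and $\delta E\le1$, we conclude that

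$$\ln\|e^{\tau W\psi}G'\|_2\ge\tfrac12\tau(LW-bw_0)\,\delta\,\theta(y_0)-C\tau w_0\delta^2E. \tag{B.15}$$

Here $LW-bw_0\ge b/4$, by (B.12).

### B.6. End of the proof

Write (B.4) for the family $g$, and add $\tau W\psi(x)=\int_{\partial_+}\tau w\psi(x)\,d\omega$ to both sides. Hölder's inequality, with the exponents balanced by (B.1), gives

$$\ln\|e^{\tau W\psi}G'\|_2\le\int_{\partial_+}\ln\|e^{\tau w\psi}g_z\|_p\,d\omega+\int_{\partial_-}\ln\|n_-[g_z]\|_{q'}\,d\omega .$$

By (B.10) and (B.12), $\int_{\partial_-}|w||m_z|\,d\omega\le\sqrt{8\Sigma/a}$. Inserting (B.13)–(B.15), and using (B.9) and (B.12), we obtain

$$\tau b\left[\frac{\delta}{192\sqrt E}-\frac{C\delta^2E}{a}-\frac{22\tau}{a}\right]\le\Sigma+\tau\sqrt{\frac{8\Sigma}a}.$$

The constant $C$ does not depend on $c_0$.

Choose $\delta=c_1aE^{-3/2}$ and then $\tau=c_2a^2E^{-2}$, with $c_1$ and $c_2$ so small that the bracket is at least $c_3aE^{-2}$ for some $c_3>0$. One of the two terms on the right is then at least $\frac12\tau c_3abE^{-2}$. Therefore

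$$\Sigma\ge\min\Big(\frac{c_2c_3}2\,a^3b,\ \frac{c_3^2}{32}\,a^3b^2\Big)E^{-4}.$$

Finally, choose $c_0\le\min(c_2c_3/2,\ c_3^2/32,\ c_1^2/8,\ 1/8)$. Then (B.8) holds and $\Sigma\ge\sigma$. Since $\|Q_EG\|_2\le1$, this proves (B.5) and the Proposition. ∎

## Appendix C. Proof of Result 3

In this appendix $a_0,b_0$ denote the values (1). The letters $a,b$ denote nearby positive parameters, and $L=a+b$. Constants may depend on these four numbers, but not on $d$ or on the state.

### C.1. The Mellin transform

Put $u=\Omega_d|x|^d$, $n=d/4$ and $M_f(z)=\int f\,u^{(z-1)/2}dx$. If $f^\circ$ is the spherical average of $f$, Plancherel's theorem gives

$$\|f^\circ\|_2^2=\frac1{4\pi}\int|M_f(it)|^2dt .$$

For Schwartz $f$ and $|\operatorname{Re}z|<1$, the formula for the Fourier transform of a power of $|x|$ [13, Ch. V, §1] reads

$$M_{\widehat f}(z)=(2^{d/2}\Omega_d)^z\,\frac{\Gamma(n(1+z))}{\Gamma(n(1-z))}\,M_f(-z).$$

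On the imaginary axis this extends to all $f\in L^2$.

Let $d\lambda(k)=e^{-k}dk/[k(1-e^{-k/n})]$ on $(0,\infty)$. Its density lies between $ne^{-k}/k^2$ and $(n+k)e^{-k}/k^2$. The integral formula for $(\ln\Gamma)''$ gives

$$\ln\frac{\Gamma(n(1+z))}{\Gamma(n(1-z))}=2nz\frac{\Gamma'(n)}{\Gamma(n)}-2\int(\sinh kz-kz)\,d\lambda .$$

For $-1<\operatorname{Re}z\le a$ define

$$\Phi(z)=2\int\left[\frac{\sinh kb\,\sinh k(a-z)}{\sinh kL}-\frac{kb(a-z)}L\right]d\lambda ,$$

and define $\widetilde\Phi$ by exchanging $a$ and $b$. The addition formula for $\sinh$ gives $\widetilde\Phi(z)-\Phi(-z)=-2\int(\sinh kz-kz)\,d\lambda$. Hence

$$M_{\widehat f}(z)\,e^{-\widetilde\Phi(z)}=\ell_d^{\,dz/2}\,M_f(-z)\,e^{-\Phi(-z)},\qquad\ell_d=2\Omega_d^{2/d}e^{\Gamma'(n)/\Gamma(n)}\to e\pi. \tag{C.1}$$

We record the properties of $\Phi$ that we need. First, $\operatorname{Re}\Phi=0$ on $\operatorname{Re}z=a$. Next,

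$$\Phi(0)=\widetilde\Phi(0)=-\frac{abd}{2L}\big(J(a,b)+o(1)\big)\le0,\qquad\Phi'(0)+\widetilde\Phi'(0)=0. \tag{C.2}$$

Finally, $\operatorname{Re}\Phi(s+it)=\Phi(s)-\Delta_s(t)$, where

$$\Delta_s(t)=2\int\frac{\sinh kb\,\sinh k(a-s)}{\sinh kL}\,(1-\cos kt)\,d\lambda\ge0 .$$

At $s=0$ the fraction equals $(\coth ka+\coth kb)^{-1}$, which lies between $cke^{-k}$ and $Ck$. For $0\le s\le a$ its derivative in $s$ is at most $k$ in modulus. Therefore, for large $d$,

$$cd\ln(1+t^2/4)\le\Delta_0(t)\le Cdt^2,\qquad0\le\Delta_0(t)-\Delta_{2/d}(t)\le C|t|. \tag{C.3}$$

### C.2. Lower bounds

Take $a<a_0$ and $b<b_0$, and let $\Psi$ be a Schwartz state. Split the integral defining $M_\Psi$ at $u=N_\alpha^d$. Apply the Cauchy–Schwarz inequality inside, and Hölder's inequality with exponent $2\alpha\ge1$ outside. This gives $|M_\Psi(a+it)|\le CN_\alpha^{ad/2}$. In the same way, $|M_{\widehat\Psi}(b+it)|\le CN_\beta^{bd/2}$.

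The function $M_\Psi e^{-\Phi}$ has finite order in the strip $-b\le\operatorname{Re}z\le a$. It is bounded by $CN_\alpha^{ad/2}$ on the right edge and, by (C.1), by $C(N_\beta/\ell_d)^{bd/2}$ on the left edge. The three lines theorem yields

$$|M_\Psi(it)|\le C\,(U_{\alpha,\beta}/\ell_d)^{abd/(2L)}\,e^{\Phi(0)-\Delta_0(t)} .$$

Integrating the square, and using (C.2) and (C.3), we get

$$\|\Psi^\circ\|_2\le\left(\frac{U_{\alpha,\beta}(\Psi)}{e\pi\,e^{J(a,b)}}\right)^{abd/(2L)}e^{o(d)}, \tag{C.4}$$

uniformly in $\Psi$. By the approximation used in B.1, this holds for all states. For spherical states the left side is 1. Letting $a\uparrow a_0$ and $b\uparrow b_0$ shows that their infimum has lower limit at least $K$.

For a general state, put $\bar n=(h(\Psi)-1)/2$. After centering and rescaling, the number operator $\mathcal N=\frac12\sum_j(X_j^2+P_j^2-1)$ has mean $d\bar n$. The thermal state

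$$\varrho=(1+\bar n)^{-d}\big(\bar n/(1+\bar n)\big)^{\mathcal N}$$

is a probability mixture of coherent states [14]. Jensen's inequality gives $\langle\Psi,\varrho\Psi\rangle\ge e^{-d\mathcal S(\bar n)}$.

After a translation and a modulation, $\Psi$ therefore has overlap at least $e^{-d\mathcal S(\bar n)/2}$ with the standard Gaussian. Tensor powers of that Gaussian are spherical, so $\|(\Psi^{\otimes r})^\circ\|_2\ge e^{-rd\mathcal S(\bar n)/2}$. Apply (C.4) to $\Psi^{\otimes r}$, let $r\to\infty$, and then let $a\uparrow a_0$ and $b\uparrow b_0$. This proves (7).

### C.3. Asymptotic minimizers

Now take $a>a_0$ and $b>b_0$. Define the spherical function

$$f=\frac1{4\pi}\int e^{\Phi(z)+z^2}\,u^{-(1+z)/2}\,dt,\qquad z=s+it .$$

The integral does not depend on $s\in[0,a]$, and $M_f=e^{\Phi+z^2}$. Define $\tilde f$ in the same way from $\widetilde\Phi$. By (C.1), $\widehat f(\xi)=\ell_d^{-d/2}\tilde f(\xi/\ell_d)$.

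The choices $s=0$ and $s=a$ give $|f|\le C\min(u^{-1/2},u^{-(1+a)/2})$. Hence $\|f\|_{2\alpha}\le C$, and likewise $\|\tilde f\|_{2\beta}\le C$. By (C.3), $\|f\|_2\ge cd^{-1/4}e^{\Phi(0)}$. For $\Psi=f/\|f\|_2$, (C.2) now gives

$$\limsup_{d\to\infty}U_{\alpha,\beta}(\Psi)\le e\pi\exp\left[\frac{1/a_0+1/b_0}{1/a+1/b}\,J(a,b)\right].$$

The right side tends to $K$ as $a\downarrow a_0$ and $b\downarrow b_0$.

It remains to check that $h(\Psi)\to1$. By spherical symmetry,

$$h(\Psi)=\frac{2\ell_d}{d\,\Omega_d^{2/d}}\cdot\frac{\|u^{1/d}f\|_2}{\|f\|_2}\cdot\frac{\|u^{1/d}\tilde f\|_2}{\|\tilde f\|_2},$$

and the first factor tends to 1. Multiplication by $u^{1/d}$ shifts the argument of $M_f$ by $2/d$, so

$$\frac{\|u^{1/d}f\|_2^2}{\|f\|_2^2}=e^{2\Phi(2/d)-2\Phi(0)+8/d^2}\ \frac{\int e^{-2\Delta_{2/d}(t)-2t^2}dt}{\int e^{-2\Delta_0(t)-2t^2}dt}.$$

By (C.3), both integrals are at least $cd^{-1/2}$. Outside any fixed neighborhood of $t=0$ their contributions are exponentially small in $d$. The ratio of the two integrands lies between 1 and $e^{2C|t|}$. Hence the quotient of the integrals tends to 1, and the same holds for $\tilde f$.

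Finally, $\Phi''$ and $\widetilde\Phi''$ are $O(d)$ near 0. With (C.2) this gives $\Phi(2/d)+\widetilde\Phi(2/d)-2\Phi(0)=O(1/d)$. Thus $h(\Psi)\to1$, and so $K_h\le K$ for every $h>1$. Together with C.2, this proves all the assertions. ∎
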